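\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\1{\mathbf 1}
\def\X{\mathbf X}
\def\Z{\mathbf Z}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\bt{{\boldsymbol\theta}}
\def\Hc{\mathcal H}
\def\Lc{\mathcal L}
\def\Nc{\mathcal N}
\def\Ic{\mathcal I}
\def\Oc{\mathcal O}
\def\Tq{\overline{\mathcal T}{}^{c}_{2}}
\def\Hb{\overline{\mathcal H}{}^{c}_{0}}
\def\Id{\mathrm{Id}}
\def\eps{\varepsilon}
\def\mds{\medskip}

\begin{document}

\title{About the parametric bootstrap for tests of the ``simplifying'' assumption with many small boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

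\begin{abstract}
Derumigny and Fermanian (2017) proved that their ``parametric independent'' bootstrap is valid for testing the constancy of a copula parameter over a fixed finite family of conditioning subsets, or boxes. We let the number $m$ of boxes grow with the sample size $n$. After two modifications, the scheme consistently estimates the joint law of all the box estimators, in a Gaussian-smoothed total variation distance, as soon as $m=o(n)$. Otherwise, no method does so locally uniformly. The usual quadratic statistic is covered up to $m=o(n)$ without any smoothing, whereas the unmodified scheme can have a wrong level as soon as $m$ is of order $n^{2/3}$. With at most three covariates, we deduce asymptotically exact tests of the pointwise simplifying assumption that use only ranks within boxes.
\end{abstract}

{\bf MSC:} 62G09, 62G10, 62H05.

\section{Introduction}

Let $\X=(\X_I,\X_J)$ be a random vector in $\RR^d$, with $I=\{1,\ldots,p\}$ and $J=\{p+1,\ldots,d\}$. When the conditional margins are continuous, the dependence between the components of $\X_I$ given $\X_J=\x_J$ is described by a conditional copula (Patton, 2006). Many models, vines in particular, postulate that this copula is the same for every $\x_J$. If it belongs to a family $\{C_\theta,\theta\in\Theta\subset\RR^r\}$ and has parameter $\theta(\x_J)$, this ``simplifying assumption'' reads
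$$\Hc_0^c:\ \theta(\x_J)=\theta_0\ \text{ for some }\theta_0\text{ and every }\x_J.$$
The unknown conditional margins are the main obstacle to testing it.

\mds

To avoid smoothing, Derumigny and Fermanian (2017), DF hereafter, split the covariate space into ``boxes'' $A_{1,J},\ldots,A_{m,J}$. They assume that the copula of $\X_I$ given $\X_J\in A_{k,J}$ is some $C_{\theta_k}$, and they test
$$\Hb:\ \theta_1=\cdots=\theta_m.$$
The ranks within box $k$ yield an estimator $\hat\theta_k$. It is compared with a pooled estimator $\hat\theta_0$, typically through
\begin{equation}\label{T2}
\Tq:=n\sum_{k=1}^m\omega_k|\hat\theta_k-\hat\theta_0|^2,\qquad \omega_k\geq0.
\end{equation}
Their ``parametric independent bootstrap'' resamples the covariates and, independently, draws new observations from $C_{\hat\theta_0}$. Their main result (Theorem 14) states its validity for a fixed partition.

\mds

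The later results we know of for such tests also keep the number of boxes fixed. Derumigny and Fermanian (2022) bootstrap conditional empirical copula processes given events of positive probability. Derumigny et al.\ (2023) compare conditional Kendall's taus, and Kurz and Spanhel (2022) compare conditional correlations in vines. The general bootstrap theories of Genest and R\'emillard (2008) and Derumigny et al.\ (2025) rely on a weak limit in a fixed space. Gijbels et al.\ (2017) test the pointwise assumption, after estimating the conditional margins. Outside the copula literature, Bellio et al.\ (2020) bootstrap likelihood statistics for a parameter shared by many parametric strata, and Guerre and Wang (2026) obtain a normal limit for a homogeneity statistic with many groups.

\mds

A fixed partition has two drawbacks. Variations of $\theta(\cdot)$ inside the boxes may be missed. Moreover, $\Hc_0^c$ does not imply $\Hb$ (DF, Section 3.1), so that a rejection does not refute the simplifying assumption. Both call for ``many small boxes'', a situation that DF mention in their Remark 8 and do not study. The $\hat\theta_k$ are then biased and non-Gaussian, and these errors accumulate over the boxes.

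\mds

This paper makes three contributions.
\begin{itemize}
\item We find the exact range of the method. Keep the covariates fixed and use a $\sqrt n$-consistent, regular pooled estimator. Then the bootstrap is consistent for the whole vector of estimators whenever $m/n\to0$, whatever the sizes of the individual boxes. If $m/n\not\to0$, no procedure is locally uniformly consistent (Theorem~\ref{main}). In particular, every statistic of the differences $\hat\theta_k-\hat\theta_0$ can be bootstrapped, once an arbitrarily small noise has been added to them.
\item For $\Tq$, no noise is needed (Theorem~\ref{quad}). For smooth families, we also compute the limiting level of the unmodified test of DF. It is correct when $m=o(n^{2/3})$, and this exponent cannot be improved (Theorem~\ref{orig}).
\item Small boxes provide valid tests of $\Hc_0^c$ itself when $d-p\leq3$ (Theorem~\ref{point}).
\end{itemize}

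The main proof does not approximate the vector of estimators by a Gaussian one. It shows that the perturbed estimation error in a box of size $N$ carries only $o(N)$ information about $\theta$, and then adds up these contributions. Several ideas are borrowed. The link between regular estimators and the parametric bootstrap is found in Beran (1997) and Genest and R\'emillard (2008). Adding Gaussian noise to make a Fisher information converge is a classical device (Barron, 1986), and Gaussian-smoothed distances are studied by Goldfeld et al.\ (2020). The contiguity argument behind our negative result is that of Leeb and P\"otscher (2006).

\mds

Section~\ref{secmain} contains the main theorem and suitable estimators. Section~\ref{secquad} deals with $\Tq$, and Section~\ref{secpoint} with $\Hc_0^c$. Notations are listed in Appendix~\ref{appnot}. The longer proofs are in Appendices~\ref{appmain} and~\ref{appother}.

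\section{Bootstrap with many ``boxes''}\label{secmain}

\subsection{The framework}

We observe an i.i.d.\ sample $\X_1,\ldots,\X_n$, and the partition may depend on $n$. Let $Y_i$ be the index of the box that contains $\X_{i,J}$. Empty boxes are discarded. Box $k$ contains $N_k\geq1$ observations, and $\pi_k:=(N_k/n)^{1/2}$.

We work conditionally on the $Y_i$, so that $m$ and the $N_k$ are deterministic sequences. By the usual subsequence argument, our validity results apply to random sizes whenever their conditions hold in probability.

\mds

The margins of $\X_I$ in each box are continuous and otherwise arbitrary. Applying them to $\X_{i,I}$ gives independent vectors $\Z_i\sim C_{\theta_{Y_i}}$. Their joint law is denoted by $\PP_\bt$, with $\bt=(\theta_1,\ldots,\theta_m)$. We write $\theta$ instead of $\bt$ when all the components equal $\theta$. The pseudo-observation $\hat\Z_i$ is the vector of ranks of $\X_{i,I}$ (or of $\Z_i$) within its box, divided by $N_{Y_i}+1$.

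\mds

For every $N$, let $t_N$ be a $\Theta$-valued function of an unordered set of $N$ pseudo-observations. Let $\hat\theta_k$ be $t_{N_k}$ applied to box $k$. The pooled estimator $\hat\theta_0$ is a $\Theta$-valued function of these $m$ unordered sets. We fix an interior point $\theta_0$ of $\Theta$.

\mds

{\it Assumption (D):} the copulas have densities $c_\theta$, and the family is differentiable in quadratic mean at $\theta_0$, with score $\dot l$ and nonsingular information matrix $\Ic_0$.

\mds

Call $\psi:(0,1)^p\to\RR^r$ a {\it regular influence function} if $\EE|\psi|^2<\infty$, $\EE\psi=0$ and $\EE[\psi\dot l^T]=\Id$ under $C_{\theta_0}$.

\mds

{\it Assumption (E):} for an $N$-sample from $C_{\theta_0}$, we have $\sqrt N(t_N-\theta_0)=N^{-1/2}\sum_{i=1}^N\psi(\Z_i)+o_P(1)$ as $N\to\infty$, where $\psi$ is a regular influence function.

\mds

{\it Assumption (E$_0$):} under $\PP_{\theta_0}$, and for the box sizes under consideration, we have $\sqrt n(\hat\theta_0-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi_0(\Z_i)+o_P(1)$, where $\psi_0$ is a regular influence function.

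\mds

Assumption (E) imposes no rate on the remainder, and no bound on the bias or the moments of $t_N$. All three assumptions are verified in Subsection~\ref{secest}.

\mds

The resampling scheme will be called the {\it fixed-design bootstrap}:
\begin{enumerate}
\item keep $Y_1,\ldots,Y_n$ unchanged;
\item draw $\Z_1^*,\ldots,\Z_n^*$ independently from $C_{\hat\theta_0}$;
\item rank them within each box, and compute $\hat\theta_0^*,\hat\theta_1^*,\ldots,\hat\theta_m^*$.
\end{enumerate}
Probabilities given the data are denoted by $\PP^*$.

\subsection{Validity of the bootstrap}

Set $\bar\theta:=\sum_k\pi_k^2\theta_k$, and let $\Lc_n(\bt)$ be the law under $\PP_\bt$ of
\begin{equation}\label{roots}
\Big(\sqrt n(\hat\theta_0-\bar\theta),\ \sqrt{N_1}(\hat\theta_1-\theta_1),\ldots,\sqrt{N_m}(\hat\theta_m-\theta_m)\Big).
\end{equation}
Its bootstrap estimate is $\Lc_n^*:=\Lc_n(\hat\theta_0)$. For $\eps>0$, we compare laws through
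$$d_\eps(P,Q):=d_{TV}\big(P*\Nc(0,\eps^2\Id),\,Q*\Nc(0,\eps^2\Id)\big),$$
where $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. In a fixed dimension, $d_\eps$ metrizes weak convergence. The sets
$$B_n(M):=\{\bt\in\Theta^m:\ \max_k|\theta_k-\theta_0|\leq M/\sqrt n\}$$
contain both null parameters and local alternatives.

\begin{thm}\label{main}
Assume (D), and fix any $\eps>0$.
\begin{enumerate}
\item[(i)] If $m/n\to0$ and (E) and (E$_0$) hold, then, for every $M$,
$$\sup_{\bt\in B_n(M)}d_\eps\big(\Lc_n(\bt),\Lc_n(\theta_0)\big)\to0
\quad\text{and}\quad
\sup_{\bt\in B_n(M)}\EE_\bt\, d_\eps\big(\Lc_n^*,\Lc_n(\bt)\big)\to0.$$
\item[(ii)] Suppose that $\limsup m/n>0$, and let the rank estimators be arbitrary. Let $v\neq0$ and $\vartheta_n:=\theta_0+v/\sqrt n$. No random law $\hat\Lc_n$ computed from $(\Z_i,Y_i)_{i\leq n}$ satisfies both
$$\EE_{\theta_0}\,d_\eps\big(\hat\Lc_n,\Lc_n(\theta_0)\big)\to0
\quad\text{and}\quad
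\EE_{\vartheta_n}\,d_\eps\big(\hat\Lc_n,\Lc_n(\vartheta_n)\big)\to0.$$
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{appmain}. To build tests, draw independent $\xi_k\sim\Nc(0,\Id_r)$ and set
$$D_k:=\sqrt{N_k}(\hat\theta_k-\hat\theta_0)+\eps\xi_k,\qquad D:=(D_1,\ldots,D_m).$$
Define $D^*$ in the same way from the bootstrap estimators and a new noise.

\begin{cor}\label{tests}
Under the conditions of Theorem~\ref{main}(i), let $\Delta_n$ be the total variation distance between the conditional law of $D^*$ and the law of $\big(D_k-\sqrt{N_k}(\theta_k-\bar\theta)\big)_{k\leq m}$ under $\PP_\bt$. Then $\sup_{\bt\in B_n(M)}\EE_\bt\Delta_n\to0$.

In particular, let $f_n$ be any measurable real functions, and $\hat p_n:=\PP^*(f_n(D^*)\geq f_n(D))$. Under $\Hb$, with a common parameter $\theta_0+O(n^{-1/2})$, we have $\limsup\PP(\hat p_n\leq\alpha)\leq\alpha$ for every $\alpha\in(0,1)$. If the laws of the $f_n(D)$ are continuous, then $\PP(\hat p_n\leq\alpha)\to\alpha$.
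\end{cor}

{\it Proof:} Add a $\Nc(0,\eps^2\Id/2)$ noise to~(\ref{roots}) and apply the map $(x_0,\ldots,x_m)\mapsto(x_k-\pi_kx_0)_{1\leq k\leq m}$. As $\pi=(\pi_k)$ is a unit vector, the image of the noise has covariance $(\eps^2/2)(\Id_m+\pi\pi^T)\otimes\Id_r\preceq\eps^2\Id$. Add an independent Gaussian vector to bring this covariance to $\eps^2\Id$. These operations do not increase $d_{TV}$, so $\Delta_n\leq d_{\eps/\sqrt2}(\Lc_n^*,\Lc_n(\bt))$. Under the null, $\hat p_n$ differs from the exact p-value by at most $\Delta_n$. $\Box$

\mds

Thus $f_n$ may be a maximum, a scan over unions of boxes, or the output of a tree that groups the boxes according to $D$. Under local alternatives, the law of $D$ is asymptotically its null law shifted by $(\sqrt{N_k}(\theta_k-\bar\theta))_k$.

For a fixed partition, we recover the conclusion of Theorem 14 of DF.

\begin{cor}\label{fixed}
Consider a fixed partition into boxes of positive probabilities. Assume (D) and (E), and assume (E$_0$) whenever $N_k/n\to\PP(Y_1=k)$ for all $k$. Under $\Hb$ with parameter $\theta_0$, whether or not the covariates are resampled,
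$$\Big(\big(\sqrt n(\hat\theta_k-\theta_0)\big)_{0\leq k\leq m},\big(\sqrt n(\hat\theta_k^*-\theta_0)\big)_{0\leq k\leq m}\Big)\Longrightarrow\Big((\Theta_k)_{0\leq k\leq m},(\Theta_k^\perp+\Theta_0)_{0\leq k\leq m}\Big),$$
where $(\Theta_k)$ is a centered Gaussian vector and $(\Theta_k^\perp)$ is an independent copy.
\end{cor}

{\it Proof:} By the central limit theorem, $\Lc_n(\theta_0)$ has the same Gaussian limit along all such sequences of sizes. By Theorem~\ref{main}(i), so has $\Lc_n(\vartheta_n)$ for any $\vartheta_n=\theta_0+O(n^{-1/2})$. The original and the resampled proportions both tend to $\PP(Y_1=k)$ in probability. Hence the conditional law of $(\sqrt n(\hat\theta_k^*-\hat\theta_0))_k$ tends to that of $(\Theta_k)$ in probability. It remains to add $\sqrt n(\hat\theta_0-\theta_0)$. $\Box$

\mds

The constant $a_0$ of DF is therefore equal to one. Moreover, the resampling of the covariates, which their Remark 15 suggests is necessary, can be omitted.

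\subsection{Some admissible estimators}\label{secest}

DF use the pseudo-likelihood method of Genest et al.\ (1995) and Tsukahara (2005). With $l(\theta,\z):=\log c_\theta(\z)$, this means
\begin{equation}\label{pml}
t_N\in\arg\max_{\theta\in\Theta}\sum_{i=1}^Nl(\theta,\hat\Z_i),\qquad
\hat\theta_0^b\in\arg\max_{\theta\in\Theta}\sum_{i=1}^nl(\theta,\hat\Z_i).
\end{equation}
We divide the ranks by $N+1$, and not by $N$ as they do, so that unbounded log-densities are allowed. Introduce the coordinates $y_j:=\log(z_j/(1-z_j))$.

\mds

{\it Assumption (P):} $\Theta$ is compact and convex, $\theta\mapsto C_\theta$ is one-to-one, and $c_\theta>0$ on $(0,1)^p$. The $\theta$-derivatives of $l$ of orders $0$ to $3$, and their gradients in $\y$, are continuous and bounded by $K(1+|\y|)^\beta$ for some constants $K,\beta$. The matrix $\Ic(\theta):=\EE_\theta[\partial_\theta l\,\partial_\theta l^T]$ is nonsingular at $\theta_0$.

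\begin{prop}\label{propml}
Under (P), Assumption (D) holds and the estimator $t_N$ of~(\ref{pml}) satisfies (E). Every moment of $\sqrt N(t_N-\theta_0)$ under $C_{\theta_0}$ is bounded in $N$. If $m$ is fixed and $\min_kN_k\to\infty$, then $\hat\theta_0^b$ satisfies (E$_0$).

Assumption (P) holds for the bivariate Gaussian, Student (with given degrees of freedom), Clayton (with $\theta>0$), Gumbel and Frank families, when $\Theta$ is a compact interval in the interior of the parameter range.
\end{prop}

See Appendix~\ref{appml} for a proof. These are the five families simulated by DF.

\mds

With many boxes, $\hat\theta_0^b$ inherits the small-sample bias of the $t_{N_k}$, and it need not satisfy (E$_0$). We replace it by a moment estimator. Let $g$ be a vector-valued symmetric function of the ranks of $\ell$ observations among themselves, and let $\gamma(\theta):=\EE_\theta g$. Denote by $U_k$ the U-statistic with kernel $g$ in box $k$, and set
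\begin{equation}\label{pilot}
\hat\gamma:=\frac{\sum_{k:N_k\geq\ell}N_kU_k}{\sum_{k:N_k\geq\ell}N_k},\qquad
\hat\theta_0\in\arg\min_{\theta\in\Theta}|\hat\gamma-\gamma(\theta)|.
\end{equation}
Say that $g$ is {\it identifying} if $\dot\gamma:=\partial_\theta\gamma(\theta_0)$ has rank $r$ and $\gamma(\theta)\neq\gamma(\theta_0)$ for $\theta\neq\theta_0$. In the five families above, Kendall's kernel is identifying. Then $\hat\theta_0$ inverts a weighted average of the Kendall's taus of the boxes.

\begin{prop}\label{proppilot}
Assume (D), that $\Theta$ is compact, and that $\theta\mapsto C_\theta$ is one-to-one and continuous in total variation. Then an identifying kernel exists. For any such kernel, the estimator~(\ref{pilot}) satisfies (E$_0$) whenever $m/n\to0$.
\end{prop}

{\it Proof:} For $a\in\mathbb N^p$, take disjoint sets $G_1,\ldots,G_p\subset\{2,3,\ldots\}$ of sizes $a_1,\ldots,a_p$. The rank event $\{Z_{i,j}<Z_{1,j}\text{ for all }j\text{ and }i\in G_j\}$ has probability $\int\z^a\,dC_\theta$. The gradient of this moment at $\theta_0$ is $\int\z^a\dot l\,dC_{\theta_0}$. These gradients span $\RR^r$, because polynomials are dense in $L^2(C_{\theta_0})$ and $\Ic_0$ is nonsingular. So $r$ of the moments have an invertible Jacobian, and they separate $\theta_0$ from the other points of a neighborhood. By compactness, finitely many other moments separate it from the rest of $\Theta$. Symmetrizing the corresponding indicators gives $g$.

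Now work under $\PP_{\theta_0}$ and set $g_1(\z):=\ell\{\EE[g|\Z_1=\z]-\gamma(\theta_0)\}$, so that $\dot\gamma=\EE[g_1\dot l^T]$. By Hoeffding's decomposition,
$$N_k\big(U_k-\gamma(\theta_0)\big)=\sum_{i:Y_i=k}g_1(\Z_i)+e_k,$$
where the $e_k$ are independent and centered, with uniformly bounded variances. Their sum is $O_P(\sqrt m)$, and the omitted boxes contain at most $\ell m$ observations. Therefore $\sqrt n(\hat\gamma-\gamma(\theta_0))=n^{-1/2}\sum_ig_1(\Z_i)+o_P(1)$.

Next, $|\gamma(\theta)-\gamma(\theta_0)|\geq c|\theta-\theta_0|$ on $\Theta$ for some $c>0$, so $\hat\theta_0$ is $\sqrt n$-consistent. Linearizing $\gamma$ in~(\ref{pilot}) yields (E$_0$), with $\psi_0=(\dot\gamma^T\dot\gamma)^{-1}\dot\gamma^Tg_1$. $\Box$

\section{The quadratic test statistic}\label{secquad}

\subsection{The fixed-design bootstrap}

We now consider~(\ref{T2}) as it stands, with no added noise. As in DF, its bootstrap version is $(\Tq)^{**}:=n\sum_k\omega_k|\hat\theta_k^*-\hat\theta_0^*|^2$. The test rejects when $\PP^*((\Tq)^{**}\geq\Tq)\leq\alpha$. The weights may depend on the box sizes. Since their scale is irrelevant, we normalize $a_k:=n\omega_k/N_k$ by $\sum_ka_k^2=1$.

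\begin{thm}\label{quad}
Assume (D), (E), (E$_0$), and that $(N^2|t_N-\theta_0|^4)_N$ is uniformly integrable under $C_{\theta_0}$. Suppose that
\begin{equation}\label{weights}
\frac mn\to0,\qquad\limsup_n\max_k\frac{N_k}n<1,\qquad\sum_{k:N_k\leq L}a_k^2\to0\ \text{ for every }L.
\end{equation}
Then, under $\Hb$ with a common parameter $\theta_0+O(n^{-1/2})$,
$$\sup_x\big|\PP^*\big((\Tq)^{**}\leq x\big)-\PP\big(\Tq\leq x\big)\big|\to0$$
in probability, and the rejection probability tends to $\alpha$.
\end{thm}

The proof is in Appendix~\ref{appquad}. Under (P), the theorem applies to the pseudo-likelihood estimators $\hat\theta_k$ together with~(\ref{pilot}). The first and third conditions in~(\ref{weights}) hold for all weights as soon as $\min_kN_k\to\infty$, however slowly.

\begin{rem}\label{counter}
Boxes of bounded size cannot be allowed in general in Theorem~\ref{quad}, and the noise cannot be removed from Corollary~\ref{tests}. To see this, consider the Farlie--Gumbel--Morgenstern (FGM) family $c_\theta(\z)=1+\theta(1-2z_1)(1-2z_2)$, with $\Theta=[-1/2,1/2]$ and $0<\theta_0<1/2$. Use the pseudo-likelihood in each box, and~(\ref{pilot}) with Kendall's tau $\gamma(\theta)=2\theta/9$.

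First, let all $N_k=2$ and $\omega_k=1/m$. Then $\hat\theta_k=\pm1/2$, according to whether the pair is concordant or discordant. With probability tending to one, $\Tq=n(1/4+7\hat\theta_0^2/9)$.

Second, let all $N_k=N$, where $N\to\infty$ so slowly that $m2^{-N}/N!\to\infty$. As $c_\theta\geq1/2$, some box is perfectly concordant with probability tending to one. Then the statistic $\max_k(\hat\theta_k-\hat\theta_0)$ equals $1/2-\hat\theta_0$.

In both cases, the same identity holds in the bootstrap sample, and $\sqrt n(\hat\theta_0^*-\hat\theta_0)$ is asymptotically a centered normal variable. So the bootstrap p-value tends to $1/2$.
\end{rem}

\subsection{The range of the original scheme}

The test of DF differs from ours in two ways. It resamples the covariates, and it takes $\hat\theta_0=\hat\theta_0^b$. Both choices become visible when $m$ is of order $n^{2/3}$. In the next statement, probabilities are unconditional.

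\begin{thm}\label{orig}
Assume (P), with $r=1$ and $l$ infinitely differentiable on $\Theta\times[0,1]^p$, and use the estimators~(\ref{pml}). For a single sample of size $N$, the limits
$$b:=\Ic_0^{-1}\lim_N\EE_{\theta_0}\sum_{i=1}^N\dot l(\hat\Z_i),\qquad\sigma^2(\theta):=\lim_NN\,\EE_\theta(t_N-\theta)^2$$
exist, and $\sigma^2$ is positive and continuously differentiable near $\theta_0$.

Consider $m$ equiprobable boxes with $\omega_k=1/m$, where $m\to\infty$ and $m^{3/2}/n\to\kappa\in[0,\infty)$. Under $\Hb$ with parameter $\theta_0$, the rejection probability of the test of DF tends to
$$1-\Phi\Big(\Phi^{-1}(1-\alpha)+\frac{\kappa}{\sqrt2}\big\{1+b\,(\log\sigma^2)'(\theta_0)\big\}\Big).$$
\end{thm}

The proof is in Appendix~\ref{apporig}. Inside the braces, the first term comes from resampling the covariates, and the second from the bias of $\hat\theta_0^b$. The level is always correct when $\kappa=0$. For the FGM family at $\theta_0=0$, the two rank vectors are independent and $b=0$. The level is then wrong for every $\kappa>0$. For instance, a nominal $5\%$ becomes about $0.9\%$ at $\kappa=1$.

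\section{From boxes to the simplifying assumption}\label{secpoint}

We now drop the assumption that the copulas given $\X_J\in A_{k,J}$ belong to the family. Let $P_\x$ be the law of $\X_I$ given $\X_J=\x$. It is defined for $\x$ in a convex set $\mathcal X$ that contains the support of $\X_J$, and it has continuous margins and copula $C_{\theta(\x)}$.

\mds

{\it Assumption (S):} there exist $K<\infty$, $h_0\in(0,1]$ and functions $\Lambda_\x$ with $\|\Lambda_\x\|_{L^2(P_\x)}\leq K$ such that, whenever $|\x'-\x|\leq h_0$, we have $P_{\x'}\ll P_\x$ and
$$\Big\|\frac{dP_{\x'}}{dP_\x}-1-(\x'-\x)^T\Lambda_\x\Big\|_{L^2(P_\x)}\leq K|\x'-\x|^2.$$

By Taylor's formula, (S) holds if the conditional log-density has bounded first and second derivatives in $\x$. It also holds in the conditional Gaussian model of DF (their Example 2), when $\mathcal X$ is compact and the mean and the nonsingular covariance matrix are twice continuously differentiable.

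\mds

In this section we condition on all the covariates, and the boxes may depend on them. Let $h_k$ be the diameter of the set of covariates that fall in box $k$, and let $\bar\x_k$ be their mean.

\begin{thm}\label{point}
Assume (S) and $\max_kh_k\leq h_0$. Consider the joint law of the $m$ unordered sets of pseudo-observations. Its total variation distance from the corresponding law under $\PP_\bt$, with $\theta_k=\theta(\bar\x_k)$, is at most
$$\frac12\Big\{\exp\Big((K^2+32K^4)\sum_{k=1}^mN_kh_k^4\Big)-1\Big\}^{1/2}.$$
Consequently, if $\sum_kN_kh_k^4\to0$, the statements of Corollary~\ref{tests} and Theorem~\ref{quad} about the null hypothesis remain true with $\Hc_0^c$ in place of $\Hb$.
\end{thm}

{\it Proof:} Consider a box with covariates $\x_1,\ldots,\x_N$, mean $\bar\x$ and diameter $h$. Set $g_i:=dP_{\x_i}/dP_{\bar\x}-1$ and $B_{ij}:=\int g_ig_j\,dP_{\bar\x}$. By (S), $|B_{ij}|\leq\delta:=4K^2h^2$. The linear terms cancel in $\bar g:=N^{-1}\sum_ig_i$, so that $\|\bar g\|_{L^2(P_{\bar\x})}\leq Kh^2$.

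Put the observations of the box in a uniformly random order, and let $L$ be the density of their law with respect to $P_{\bar\x}^{\otimes N}$. Let $\tau$ be a uniform permutation. Expanding the square and using $1+B_{ij}\geq0$,
$$\int L^2\,dP_{\bar\x}^{\otimes N}=\EE\prod_{i=1}^N(1+B_{i\tau(i)})\leq\EE\exp\Big(\sum_{i=1}^NB_{i\tau(i)}\Big).$$
The last sum has mean $N\|\bar g\|^2\leq K^2Nh^4$. A transposition changes it by at most $4\delta$. When $\tau(1),\tau(2),\ldots$ are revealed in turn, each martingale increment therefore lies, given the past, in an interval of length $4\delta$. By Hoeffding's lemma, the right-hand side is at most $\exp(K^2Nh^4+2N\delta^2)$.

Multiply these bounds over the boxes and apply the Cauchy--Schwarz inequality. The claim follows because $P_{\bar\x_k}$ has copula $C_{\theta(\bar\x_k)}$. $\Box$

\mds

The second-moment identity above is the permanent formula used by Han and Niles-Weed (2024), who give much finer bounds for such permutation mixtures. Small bins are also used to test conditional independence; see Chen et al.\ (2026).

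\begin{rem}
Let $\mathcal X$ be bounded, and use a grid of cubes of side $h$. The conditions $m/n\to0$ and $\sum_kN_kh_k^4\to0$ hold if
$$nh^{d-p}\to\infty\quad\text{and}\quad nh^4\to0,$$
whatever the law of $\X_J$. Such an $h$ exists when $d-p\leq3$. With three covariates, the grid has far more than $n^{3/4}$ cells. This is why the extension beyond $n^{2/3}$ boxes matters.
\end{rem}

\section{Conclusion}

The parametric bootstrap for box-type tests does not need a fixed partition. With fixed covariates and a suitable pooled estimator, it only needs the average box size to diverge, and this condition is necessary for estimating the joint law of the estimators. The boxes can then be small enough to test the pointwise simplifying assumption.

Some questions are not settled here. For growing $m$, the maximum statistic of DF is covered only after adding noise, and Remark~\ref{counter} indicates that unperturbed maxima need larger boxes. We do not treat their kernel-based statistics, nor $\Hc_0^c$ with four or more continuous covariates. The choice of $\eps$ and $h$ in finite samples calls for a numerical study.

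\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barron, A.R. (1986). Entropy and the central limit theorem. {\it Ann. Probab.} 14, 336--342.
\item Bellio, R., Kosmidis, I., Salvan, A. and Sartori, N. (2020). Parametric bootstrap inference for stratified models with high-dimensional nuisance specifications. arXiv:2010.16186.
\item Beran, R. (1997). Diagnosing bootstrap success. {\it Ann. Inst. Statist. Math.} 49, 1--24.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. {\it Math. Res. Lett.} 8, 233--248.
\item Chen, D., Hore, R. and Barber, R.F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.
\item Derumigny, A. and Fermanian, J.-D. (2017). About tests of the ``simplifying'' assumption for conditional copulas. {\it Depend. Model.} 5, 154--197. arXiv:1612.07349.
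\item Derumigny, A. and Fermanian, J.-D. (2022). Conditional empirical copula processes and generalized measures of association. {\it Electron. J. Stat.} 16, 5692--5719.
\item Derumigny, A., Fermanian, J.-D. and Min, A. (2023). Testing for equality between conditional copulas given discretized conditioning events. {\it Canad. J. Statist.} 51. arXiv:2008.09498.
\item Derumigny, A., Galanis, M., Schipper, W. and van der Vaart, A. (2025). Bootstrapping not under the null? arXiv:2512.10546.
\item Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. {\it Biometrika} 82, 543--552.
\item Genest, C. and R\'emillard, B. (2008). Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 1096--1127.
\item Gijbels, I., Omelka, M. and Veraverbeke, N. (2017). Nonparametric testing for no covariate effects in conditional copulas. {\it Statistics} 51, 475--509.
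\item Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. {\it IEEE Trans. Inform. Theory} 66, 4368--4391.
\item Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Kurz, M.S. and Spanhel, F. (2022). Testing the simplifying assumption in high-dimensional vine copulas. {\it Electron. J. Stat.} 16, 5226--5276.
\item Leeb, H. and P\"otscher, B.M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? {\it Ann. Statist.} 34, 2554--2591.
\item Oosterhoff, J. and van Zwet, W.R. (1979). A note on contiguity and Hellinger distance. In {\it Contributions to Statistics}, 157--166. Reidel.
\item Patton, A.J. (2006). Modelling asymmetric exchange rate dependence. {\it Internat. Econom. Rev.} 47, 527--556.
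\item Tsukahara, H. (2005). Semiparametric estimation in copula models. {\it Canad. J. Statist.} 33, 357--375.
\item van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\end{list}}

\appendix

\section{Notations}\label{appnot}

\begin{center}
\begin{tabular}{ll}
$m$, $N_k$, $\pi_k$ & number of nonempty boxes, size of box $k$, and $(N_k/n)^{1/2}$\\
$\Z_i$, $\hat\Z_i$ & observation on the copula scale, and its normalized ranks in its box\\
$\hat\theta_k$, $\hat\theta_0$, $\hat\theta_0^b$ & box, pooled, and pooled pseudo-likelihood estimators\\
$\Lc_n(\bt)$, $\Lc_n^*$ & law of~(\ref{roots}), and its bootstrap estimate\\
$H(P,Q)$ & Hellinger distance $\|\sqrt{dP}-\sqrt{dQ}\|_2$, which bounds $d_{TV}(P,Q)$\\
$V_N$ & $\sqrt N(t_N-\theta_0)$, for a sample of size $N$\\
$\Psi_N$, $S_N$ & $N^{-1/2}\sum_{i\leq N}\psi_0(\Z_i)$ and $N^{-1/2}\sum_{i\leq N}\dot l(\Z_i)$\\
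$V^k$, $\Psi^k$, $S^k$ & the same three statistics, computed in box $k$\\
$K$, $c$ & positive constants that may change from line to line
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{main}}\label{appmain}

\subsection{Preliminaries}

Under (E) and $C_{\theta_0}$, $(V_N,\Psi_N,S_N)$ tends in law to a centered Gaussian vector $(V,\Psi,S)$ such that
\begin{equation}\label{cov}
\mathrm{Cov}(V,S)=\mathrm{Cov}(\Psi,S)=\Id,\qquad\mathrm{Var}(S)=\Ic_0.
\end{equation}

\begin{lemma}\label{contig}
Under (D), if $\bt_n\in B_n(M)$, then $\PP_{\bt_n}$ is contiguous with respect to $\PP_{\theta_0}$.
\end{lemma}

{\it Proof:} By Oosterhoff and van Zwet (1979), $\otimes_iQ_{ni}$ is contiguous with respect to $\otimes_iP_{ni}$ if $\sum_iH^2(P_{ni},Q_{ni})$ is bounded and $\sum_iQ_{ni}(dQ_{ni}\geq\lambda_n\,dP_{ni})\to0$ for every $\lambda_n\to\infty$. The first condition follows from (D). On $E:=\{c_\theta\geq4c_{\theta_0}\}$, we have $4c_{\theta_0}\leq c_\theta\leq4(\sqrt{c_\theta}-\sqrt{c_{\theta_0}})^2$. Thus $C_{\theta_0}(E)\to0$ as $\theta\to\theta_0$, and (D) gives
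$$C_\theta(E)\leq2|\theta-\theta_0|^2\int_E|\dot l|^2\,dC_{\theta_0}+o(|\theta-\theta_0|^2)=o(|\theta-\theta_0|^2).$$
This proves the second condition. $\Box$

\mds

For an $N$-sample from $C_{\theta_0+u/\sqrt N}$, let $\Gamma_{N,u}$ be the law of $(V_N-u,\Psi_N-u)$ convolved with $\Nc(0,\eps^2\Id_{2r})$. The next result is the core of the argument. Its proof is in Subsection~\ref{appkey}.

\begin{prop}\label{key}
Assume (D) and (E), and let $\psi_0$ be a regular influence function. For every $M$, the sequence
$$\eta_N:=\sup\Big\{\frac{H(\Gamma_{N,u},\Gamma_{N,0})}{|u|}:\ 0<|u|\leq M,\ \theta_0+\frac u{\sqrt N}\in\Theta\Big\}$$
is bounded and tends to zero.
\end{prop}

\subsection{Proof of the theorem}

(i) Take any sequence $\bt=\bt_n\in B_n(M)$. Set $u_k:=\sqrt{N_k}(\theta_k-\theta_0)$, so that $|u_k|\leq M\pi_k$. With independent standard Gaussian vectors $\xi_k,\xi_k'$, the pairs
$$(W_k,W_k'):=(V^k-u_k+\eps\xi_k,\ \Psi^k-u_k+\eps\xi_k')$$
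are independent under $\PP_\bt$, with laws $\Gamma_{N_k,u_k}$. Squared Hellinger distances are subadditive over products. So, for every $L$,
$$H^2\Big(\bigotimes_k\Gamma_{N_k,u_k},\bigotimes_k\Gamma_{N_k,0}\Big)\leq M^2\sum_k\frac{N_k}n\eta_{N_k}^2\leq M^2\Big(\frac{Lm}n\sup_N\eta_N^2+\sup_{N>L}\eta_N^2\Big).$$
Letting $n\to\infty$ and then $L\to\infty$ shows that this distance tends to zero.

Next, $\xi_0:=\sum_k\pi_k\xi_k'$ is standard Gaussian, and independent of the data and of $\xi_1,\ldots,\xi_m$. We have
$$W_k=\sqrt{N_k}(\hat\theta_k-\theta_k)+\eps\xi_k,\qquad
\sum_k\pi_kW_k'=\sqrt n(\hat\theta_0-\bar\theta)-R_n+\eps\xi_0,$$
where $R_n$ is the remainder in (E$_0$). By Lemma~\ref{contig}, $R_n=o_P(1)$ under $\PP_\bt$. Conditioning on everything but $\xi_0$, we see that deleting $R_n$ changes the joint law of these $m+1$ vectors by at most $\EE_\bt\min(1,|R_n|/\eps)\to0$ in total variation.

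Hence $\Lc_n(\bt)*\Nc(0,\eps^2\Id)$ is within $o(1)$ of the image of $\otimes_k\Gamma_{N_k,u_k}$ by a linear map that does not depend on $\bt$. The first claim follows.

Finally, $\sqrt n(\hat\theta_0-\theta_0)$ is bounded in probability under $\PP_{\theta_0}$, and thus under $\PP_\bt$. The first claim, used with arbitrarily large $M$, gives $d_\eps(\Lc_n^*,\Lc_n(\theta_0))=o_P(1)$. The second claim follows by the triangle inequality, since $d_\eps\leq1$.

\mds

(ii) Along a subsequence, $m\geq cn$, and at least half of the boxes have a size at most $2/c$. Along a further subsequence, there is thus a fixed $N$ such that the number $m'$ of boxes of size $N$ satisfies $m'/n\to c'>0$. For such a box and real $\lambda,s$, put
$$\varphi_\lambda(s):=\EE_{\theta_0+sv}\exp\Big(\mathrm i\lambda v^T\big\{\sqrt N(t_N-\theta_0-sv)+\eps\xi\big\}\Big).$$
By (D),
$$e^{\eps^2\lambda^2|v|^2/2}\varphi_\lambda'(0)=\sqrt N\,\EE_{\theta_0}\big[e^{\mathrm i\lambda v^TV_N}v^TS_N\big]-\mathrm i\lambda\sqrt N|v|^2\,\EE_{\theta_0}e^{\mathrm i\lambda v^TV_N}.$$
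The first term is bounded in $\lambda$. The second is not: the rank statistic $v^TV_N$ takes finitely many values, so its characteristic function does not vanish at infinity. Hence $\varphi_\lambda'(0)\neq0$ for some $\lambda$. Taking the real or the imaginary part, we get a bounded continuous $f$ such that
$$\mu(s):=\EE_{\theta_0+sv}f\big(\sqrt N(t_N-\theta_0-sv)+\eps\xi\big)$$
satisfies $\mu'(0)\neq0$.

Consider the statistic $(m')^{-1/2}\sum_{k:N_k=N}\{f(x_k)-\mu(0)\}$ of a vector $(x_0,\ldots,x_m)$. Under the smoothed versions of $\Lc_n(\theta_0)$ and $\Lc_n(\vartheta_n)$, it has Gaussian limits with the same variance and with means $0$ and $\sqrt{c'}\mu'(0)$. So $d_\eps(\Lc_n(\theta_0),\Lc_n(\vartheta_n))\not\to0$.

If $\hat\Lc_n$ existed, contiguity would make it approach both $\Lc_n(\theta_0)$ and $\Lc_n(\vartheta_n)$ under $\PP_{\vartheta_n}$. This is a contradiction. $\Box$

\subsection{Proof of Proposition~\ref{key}}\label{appkey}

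Let $(\Z_i,\zeta_i,\zeta_i')_{i\leq N}$ be i.i.d.\ with law
$$Q_\delta:=C_{\theta_0+\delta}\otimes\Nc(-\delta/\eps,\Id)\otimes\Nc(-\delta/\eps,\Id),\qquad\delta:=u/\sqrt N.$$
Set $\xi:=N^{-1/2}\sum_i\zeta_i$ and $\xi':=N^{-1/2}\sum_i\zeta_i'$. The statistic $W:=(V_N+\eps\xi,\Psi_N+\eps\xi')$ does not involve $u$, and its law is $\Gamma_{N,u}$.

The family $(Q_\delta)$ is differentiable in quadratic mean at $0$, with score $g=\dot l(\Z)-(\zeta+\zeta')/\eps$. Let $\Sigma$ be the variance of $g$, and $G:=S_N-(\xi+\xi')/\eps$. As $H\leq\sqrt2$, we have $H(Q_\delta,Q_0)\leq K|\delta|$ for all $\delta$. Taking images does not increase the Hellinger distance between finite measures. Therefore
$$H(\Gamma_{N,u},\Gamma_{N,0})\leq\sqrt N\,H(Q_\delta,Q_0)\leq K|u|,$$
and $(\eta_N)$ is bounded.

It remains to show that $H(\Gamma_{N,u},\Gamma_{N,0})=o(|u|)$ along any sequence $N\to\infty$ for which $u=u_N\neq0$ converges.

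If the limit of $u$ is not zero, use~(\ref{cov}) and Le Cam's third lemma (van der Vaart, 1998, Example 6.7 and Theorem 7.2). They show that $(V_N-u,\Psi_N-u)\Rightarrow(V,\Psi)$ under $C_{\theta_0+\delta}$. After the Gaussian convolution, the densities converge pointwise, and thus in $L^1$. Hence $H(\Gamma_{N,u},\Gamma_{N,0})\to0$.

From now on $u\to0$, and expectations are taken under $Q_0^{\otimes N}$. Note that $(|G|^2)_N$ is uniformly integrable, since $G$ converges in law and its second moment is that of the limit.

\mds

{\it Step 1: $\|\EE[G|W]\|_2\to0$.} Let $\phi_\eps$ be the density of $\Nc(0,\eps^2\Id_{2r})$. For $x=(x_1,x_2)\in\RR^{2r}$ and $s\in\RR^r$, define a function of $w=(w_1,w_2)$ by
$$F(x,s)(w):=\big\{s-\eps^{-2}(w_1-x_1+w_2-x_2)\big\}\,\phi_\eps(w-x).$$
The vector measure $B\mapsto\EE[G\1(W\in B)]$ has density $\EE F((V_N,\Psi_N),S_N)$. So $\EE|\EE[G|W]|$ is the $L^1(dw)$-norm of this density.

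The map $F$ is continuous with values in $L^1(dw)$, and $\|F(x,s)\|_1\leq|s|+K$. By Skorokhod's representation and uniform integrability, the density tends in $L^1(dw)$ to $\EE F((V,\Psi),S)$. By~(\ref{cov}), the centered vector $S-(\xi+\xi')/\eps$ is uncorrelated with $(V+\eps\xi,\Psi+\eps\xi')$. These vectors are jointly Gaussian, hence independent, and the limiting density is zero.

Thus $\EE[G|W]\to0$ in $L^1$. Its square is uniformly integrable by Jensen's inequality, which gives the convergence in $L^2$.

\mds

{\it Step 2: an expansion that is uniform in $N$.} Let $s_\delta$ be the square root of the density of $Q_\delta$. Then $\rho:=\langle s_\delta,s_0\rangle=1-\delta^T\Sigma\delta/8+o(|\delta|^2)$. Put $A:=s_\delta^{\otimes N}-s_0^{\otimes N}$ and $A':=\frac12u^TG\,s_0^{\otimes N}$. The three quantities
$$\|A\|_2^2=2-2\rho^N,\qquad\langle A,A'\rangle=\frac N2\rho^{N-1}\langle s_\delta-s_0,\delta^Tg\,s_0\rangle,\qquad\|A'\|_2^2$$
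all equal $u^T\Sigma u/4+o(|u|^2)$. Hence $\|A-A'\|_2=o(|u|)$.

\mds

{\it Step 3: conclusion.} Fix $\lambda>0$. Set $G':=G\1(|G|\leq\lambda)$ and $\chi(\lambda):=\sup_N\|G-G'\|_2$, which tends to zero as $\lambda\to\infty$. Let $\tilde Q$ be the finite measure with density $(1+u^TG'/2)^2$ with respect to $Q_0^{\otimes N}$. For $|u|\lambda\leq2$, Step 2 gives
$$H(Q_\delta^{\otimes N},\tilde Q)\leq o(|u|)+|u|\chi(\lambda)/2.$$
Let $\tilde\Gamma$ be the image of $\tilde Q$ by $W$. Since $|\sqrt a-1|\leq|a-1|$,
$$H(\tilde\Gamma,\Gamma_{N,0})=\Big\|\EE\big[(1+u^TG'/2)^2\big|W\big]^{1/2}-1\Big\|_2\leq|u|\big\{\|\EE[G|W]\|_2+\chi(\lambda)\big\}+\frac{|u|^2\lambda^2}4.$$
By Step 1, $\limsup H(\Gamma_{N,u},\Gamma_{N,0})/|u|\leq3\chi(\lambda)/2$. Let $\lambda\to\infty$. $\Box$

\section{Other proofs}\label{appother}

For an $N$-sample from $C_\theta$, we write $R_N=\Oc(\alpha_N)$ if $\|R_N\|_q\leq K_q\alpha_N$ for every finite $q$, uniformly in $N$ and in $\theta$ near $\theta_0$.

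\subsection{Proof of Proposition~\ref{propml}}\label{appml}

The asymptotic linearity of $t_N$ is classical (Genest et al., 1995; Tsukahara, 2005). We prove it under (P), together with the moment bounds. Let $\y_i$ and $\hat\y_i$ be the images of $\Z_i$ and $\hat\Z_i$ in the coordinates $\y$.

\begin{lemma}\label{ranks}
For every $\beta\geq0$, $\ N^{-1}\sum_i|\hat\y_i-\y_i|(1+|\y_i|+|\hat\y_i|)^\beta=\Oc(N^{-1/2})$.
\end{lemma}

{\it Proof:} In a given coordinate, the $j$-th order statistic of the $\y_i$ has the law of $\log(E_j/E'_{N+1-j})$. Here $E_j$ and $E'_{N+1-j}$ are independent Gamma variables with shapes $j$ and $N+1-j$. The matching coordinate of $\hat\y_i$ is $\log(j/(N+1-j))$. Since $\|\log(E_j/j)\|_q\leq K_qj^{-1/2}$, Minkowski's inequality gives
$$\frac1N\sum_i|\hat\y_i-\y_i|^{3/2}=\Oc\Big(\frac1N\sum_{j\leq N}j^{-3/4}\Big)=\Oc(N^{-3/4}).$$
Moreover, $N^{-1}\sum_i(1+|\y_i|+|\hat\y_i|)^{3\beta}=\Oc(1)$. Apply H\"older's inequality with exponents $3/2$ and $3$. $\Box$

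\mds

{\it The model.} Under every $C_\theta$, the coordinates of $\y$ are logistic. Polynomials in $\y$ are therefore integrable uniformly in $\theta$. This justifies differentiating $\int c_\theta=1$ twice under the integral sign. It also shows that $\Ic(\theta)$, the function $M_\theta(\vartheta):=\EE_\theta l(\vartheta,\Z)$ and its $\vartheta$-derivatives are continuous in $(\theta,\vartheta)$. A continuously differentiable root density with continuous information is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). So (D) holds.

The function $M_\theta$ has its unique maximum at $\theta$, with Hessian $-\Ic(\theta)$ there. By compactness, $M_\theta(\theta)-M_\theta(\vartheta)\geq c|\vartheta-\theta|^2$ for all $\vartheta\in\Theta$ and all $\theta$ near $\theta_0$.

\mds

{\it Moments.} Let $\hat M(\vartheta):=N^{-1}\sum_il(\vartheta,\hat\Z_i)$. We claim that
\begin{equation}\label{unif}
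\sup_{\vartheta\in\Theta}\big|\partial_\vartheta^a(\hat M-M_\theta)(\vartheta)\big|=\Oc(N^{-1/2}),\qquad a=1,2.
\end{equation}
By Lemma~\ref{ranks}, we may replace $\hat\Z_i$ by $\Z_i$. For $q>\max(r,2)$, Sobolev's inequality bounds the supremum by the $L^q(\Theta)$-norms of the derivatives of orders $a$ and $a+1$. At each $\vartheta$, these derivatives are centered i.i.d.\ averages. The Marcinkiewicz--Zygmund inequality and Fubini's theorem then give~(\ref{unif}).

Since $\hat M(t_N)\geq\hat M(\theta)$, we have $c|t_N-\theta|^2\leq|t_N-\theta|\sup_\vartheta|\partial_\vartheta(\hat M-M_\theta)|$. Thus
\begin{equation}\label{mom}
t_N-\theta=\Oc(N^{-1/2}).
\end{equation}

{\it Linearity.} Let $\theta=\theta_0$, and set $\rho_N(F):=N^{-1/2}\sum_i\{F(\hat\Z_i)-F(\Z_i)\}$. By the likelihood equation,~(\ref{unif}) and~(\ref{mom}),
$$V_N=\Ic_0^{-1}\{S_N+\rho_N(\dot l)\}+o_P(1).$$
Suppose that $F$ is $C^1$ with compact support in $(0,1)^p$. Taylor's formula and the projection of a V-statistic with bounded kernel give $\rho_N(F)=N^{-1/2}\sum_iw_F(\Z_i)+o_P(1)$, where
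$$w_F(\z):=\sum_{j=1}^p\EE\big[\partial_jF(\Z)\{\1(z_j\leq Z_j)-Z_j\}\big].$$
This is a centered sum of bounded functions of one coordinate. The margins do not depend on $\theta$, so $\EE[w_F\dot l^T]=0$.

For $\lambda\geq1$, take $F_\lambda:=\dot l\,\varpi(\y/\lambda)$, where $\varpi$ is smooth, compactly supported and equal to one on the unit ball. The gradient in $\y$ of $\dot l-F_\lambda$ is at most $K\lambda^{-1}(1+|\y|)^{\beta+1}$. By Lemma~\ref{ranks},
$$\sup_N\|\rho_N(\dot l)-\rho_N(F_\lambda)\|_2\leq K/\lambda.$$
The central limit theorem and Fatou's lemma yield $\|w_{F_\lambda}-w_{F_{\lambda'}}\|_2\leq K/\lambda+K/\lambda'$. So $w_{F_\lambda}$ has a limit $w$ in $L^2$, which is centered and orthogonal to $\dot l$, and $\rho_N(\dot l)=N^{-1/2}\sum_iw(\Z_i)+o_P(1)$. This is (E), with $\psi=\Ic_0^{-1}(\dot l+w)$.

The criterion that defines $\hat\theta_0^b$ is the average of the box criteria, with weights $\pi_k^2$. For fixed $m$, the same argument gives (E$_0$) with $\psi_0=\psi$.

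\mds

{\it The five families.} Each family is one-to-one, and its score is continuous and not identically zero. Only the growth condition has to be checked.
\begin{itemize}
\item Frank: $l$ is smooth on $\Theta\times[0,1]^2$.
\item Gaussian: $l$ is quadratic in the normal quantiles $x_j$ of the $z_j$, with smooth coefficients, and $dx_j/dy_j$ is bounded.
\item Student: the quantiles satisfy $|dx_j/dy_j|\leq K(1+|x_j|)$, so $\log(1+|x|)\leq K(1+|\y|)$. The function $l$ is a linear combination of a smooth function of $\theta$ and of terms $\log(1+Q)$, where $Q$ is a positive definite quadratic form in one or both of the $x_j$. The $\theta$-derivatives of these terms are bounded. The $x_j$-derivatives of these terms and of their $\theta$-derivatives are $O(1/(1+|x_j|))$.
\item Clayton: with $x_j:=-\log z_j$, we have $|dx_j/dy_j|\leq1$ and
$$l=\log(1+\theta)+(1+\theta)(x_1+x_2)-(2+1/\theta)\log A,\qquad A:=e^{\theta x_1}+e^{\theta x_2}-1.$$
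The derivatives of $\log A$ are polynomials in $\theta$, the $x_j$ and the ratios $e^{\theta x_j}/A\in[0,1]$.
\item Gumbel: with the same $x_j$, we also have $|d\log x_j/dy_j|\leq1$. With $A:=(x_1^\theta+x_2^\theta)^{1/\theta}\leq x_1+x_2$,
$$l=x_1+x_2-A+(\theta-1)\log(x_1x_2)+(1-2\theta)\log A+\log(A+\theta-1).$$
As in the Clayton case, $\log A$ has polynomially bounded derivatives in $(\theta,\log x_1,\log x_2)$. Moreover, $\theta-1$ is bounded away from zero. $\Box$
\end{itemize}

\subsection{Proof of Theorem~\ref{quad}}\label{appquad}

Work first under $\PP_{\theta_0}$. By Skorokhod's representation and uniform integrability, $(V_N,\Psi_N,S_N)$ can be coupled with $(V,\Psi,S)$ so that
$$\epsilon_N:=\|V_N-V\|_4+\|\Psi_N-\Psi\|_2+\|S_N-S\|_2$$
is bounded and tends to zero. On an extension of the sample space, use these couplings independently in the boxes. This gives i.i.d.\ Gaussian vectors $(\tilde V^k,\tilde\Psi^k,\tilde S^k)$. By~(\ref{weights}),
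\begin{equation}\label{small}
\sum_k\pi_k^2\epsilon_{N_k}^2\to0,\qquad\sum_ka_k^2\epsilon_{N_k}^2\to0.
\end{equation}
Set $V^0:=\sqrt n(\hat\theta_0-\theta_0)$, $\tilde V^0:=\sum_k\pi_k\tilde\Psi^k$ and $\tilde S:=\sum_k\pi_k\tilde S^k$. By (E$_0$) and~(\ref{small}), $V^0=\tilde V^0+o_P(1)$ and $\sum_k\pi_kS^k=\tilde S+o_P(1)$.

\mds

{\it Step 1: a Gaussian quadratic form.} Write
$$\Tq=\sum_ka_k|V^k|^2-2(V^0)^T\sum_ka_k\pi_kV^k+|V^0|^2\sum_ka_k\pi_k^2.$$
Let $\mu_n$ be the mean of $\sum_ka_k(|V^k|^2-|\tilde V^k|^2)$. It may diverge. The variance of this sum is at most $K\sum_ka_k^2\epsilon_{N_k}^2\to0$. By the Cauchy--Schwarz inequality, $\sum_ka_k\pi_k\leq1$ and
$$\Big\|\sum_ka_k\pi_k(V^k-\tilde V^k)\Big\|_2\leq\Big(\sum_ka_k^2\epsilon_{N_k}^2\Big)^{1/2}\to0.$$
Therefore
\begin{equation}\label{gauss}
\Tq=\mu_n+\tilde T+o_P(1),\qquad\tilde T:=\sum_ka_k|\tilde D_k|^2,\qquad\tilde D_k:=\tilde V^k-\pi_k\tilde V^0.
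\end{equation}
By~(\ref{cov}), $\mathrm{Cov}(\tilde D_k,\tilde S)=0$ for all $k$. So $\tilde T$ is independent of $\tilde S$.

\mds

{\it Step 2: anti-concentration.} We have $\mathrm{Cov}(\tilde D_k,\tilde S^k)=(1-\pi_k^2)\Id$, whence $\mathrm{Var}(\tilde D_k)\succeq(1-\pi_k^2)^2\Ic_0^{-1}$. Squares of centered jointly Gaussian variables are nonnegatively correlated. Thus, for large $n$,
$$\mathrm{Var}(\tilde T)\geq\sum_ka_k^2\,\mathrm{Var}(|\tilde D_k|^2)\geq c.$$
By Carbery and Wright (2001), any polynomial $Q$ of degree two in a Gaussian vector satisfies $\PP(|Q|\leq t)\leq K(t/\|Q\|_2)^{1/2}$, with a universal $K$. Hence
\begin{equation}\label{anti}
\sup_x\PP(|\tilde T-x|\leq t)\leq K\sqrt t.
\end{equation}

{\it Step 3: change of parameter.} Let $\vartheta_n=\theta_0+v_n/\sqrt n$ with $(v_n)$ bounded. Let $L_n$ be the density of the absolutely continuous part of $\PP_{\vartheta_n}$ with respect to $\PP_{\theta_0}$. By (D),
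$$L_n=\tilde L_n+o_P(1),\qquad\tilde L_n:=\exp\big(v_n^T\tilde S-v_n^T\Ic_0v_n/2\big).$$
The $\tilde L_n$ have mean one and are bounded in $L^2$, while $\EE L_n\leq1$. So $\EE|L_n-\tilde L_n|\leq2\EE(\tilde L_n-L_n)_+\to0$, and the mass of the singular part tends to zero. With~(\ref{gauss}),~(\ref{anti}) and independence, we get, uniformly in $x$,
$$\PP_{\vartheta_n}(\Tq\leq x)=\EE\big[\tilde L_n\1(\mu_n+\tilde T\leq x)\big]+o(1)=\PP(\mu_n+\tilde T\leq x)+o(1).$$
The last cdf is continuous and does not depend on $v_n$. Since $\hat\theta_0=\theta_0+O_P(n^{-1/2})$, also under $\PP_{\vartheta_n}$, it approximates the bootstrap cdf as well. Both claims follow. $\Box$

\subsection{Proof of Theorem~\ref{orig}}\label{apporig}

{\it Step 1: moments in one box.} Consider an $N$-sample from $C_\theta$, with $\theta$ near $\theta_0$. Call a statistic {\it polynomial} if it is a finite sum of terms
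$$N^{-a-s}\sum_{i_1,\ldots,i_s\leq N}g(\theta,\Z_{i_1},\ldots,\Z_{i_s}),\qquad a,s\in\{0,1,2,\ldots\}.$$
Here the kernels $g$ do not depend on $N$ and are $C^1$ in $\theta$, with $g$ and $\partial_\theta g$ bounded. Such statistics are bounded and form an algebra. Sorting the indices by their pattern of ties shows that their expectations are polynomials in $1/N$, with coefficients that are $C^1$ in $\theta$.

Let $M_a:=N^{-1}\sum_i\partial_\theta^al(\theta,\hat\Z_i)$. We have $\hat Z_{i,j}=(N+1)^{-1}\sum_{i'}\1(Z_{i',j}\leq Z_{i,j})$ and $N/(N+1)=1-1/N+O(N^{-2})$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\max_i|\hat\Z_i-\Z_i|=\Oc(N^{-1/2})$. By a third-order Taylor expansion around $\Z_i$, each $M_a$ is thus polynomial up to $\Oc(N^{-2})$.

By~(\ref{unif}) and~(\ref{mom}), the variables $M_1$, $M_2+\Ic(\theta)$ and $\delta:=t_N-\theta$ are $\Oc(N^{-1/2})$. In particular, the probability that $t_N$ lies on the boundary of $\Theta$ decays faster than any power of $N$. The likelihood equation gives $\delta=Q(\delta)+\Oc(N^{-2})$, with
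$$Q(x):=\Ic(\theta)^{-1}\big\{M_1+(M_2+\Ic(\theta))x+M_3x^2/2+M_4x^3/6\big\}.$$
If $x$ and $x'$ are $\Oc(N^{-1/2})$, then $|Q(x)-Q(x')|\leq\Oc(N^{-1/2})|x-x'|$. Hence $\delta=Q(Q(Q(0)))+\Oc(N^{-2})$, and $\delta$ is polynomial up to $\Oc(N^{-2})$. It follows that $\delta^2$ is polynomial up to $\Oc(N^{-5/2})$.

The expectations of $M_1$, $\delta$ and $\delta^2$ tend to zero, so their expansions have no constant term:
\begin{equation}\label{expan}
\begin{gathered}
\EE_\theta M_1=\frac{\Ic(\theta)b_0(\theta)}N+O(N^{-2}),\qquad
\EE_\theta\delta=\frac{b_1(\theta)}N+O(N^{-2}),\\
\EE_\theta\delta^2=\frac{\sigma^2(\theta)}N+\frac{b_2(\theta)}{N^2}+O(N^{-5/2}).
\end{gathered}
\end{equation}
The coefficients are $C^1$, with $b_0(\theta_0)=b$ and $\sigma^2(\theta_0)=\EE\psi^2>0$. Below, a coefficient without argument is evaluated at $\theta_0$.

\mds

{\it Step 2: deterministic sizes.} Put $\nu:=n/m$, so that $\sqrt m/\nu\to\kappa$ and $\nu\geq cn^{1/3}$. Consider a common parameter $\theta=\theta_0+o(\nu^{-1/2})$, and sizes such that
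\begin{equation}\label{sizes}
\max_k|N_k/\nu-1|\to0,\qquad n^{-1}\sum_k(N_k-\nu)^2\to s.
\end{equation}
Set $\delta_k:=\hat\theta_k-\theta$, $\bar\delta:=m^{-1}\sum_k\delta_k$ and $\delta_0:=\hat\theta_0^b-\theta$. Then
$$\Tq=\nu\sum_k\delta_k^2+n(\delta_0^2-2\delta_0\bar\delta).$$

Summing the identity $\nu/N_k=1-(N_k-\nu)/\nu+(N_k-\nu)^2/(\nu N_k)$ gives $\sum_k\nu/N_k=m+(s+o(1))m/\nu$. By~(\ref{expan}),
$$\EE\Big[\nu\sum_k\delta_k^2\Big]=m\sigma^2(\theta)+\sqrt m\,\big\{\kappa(s\sigma^2+b_2)+o(1)\big\}.$$
Uniformly in $k$, the laws of box $k$ under $\theta$ and $\theta_0$ are at total variation distance $o(1)$. By (E) and~(\ref{mom}), the independent variables $\nu\delta_k^2$ thus have bounded moments, and their variances tend uniformly to $2\sigma^4$. Lyapunov's theorem applies to their sum.

By~(\ref{expan}) and independence, $\bar\delta=(b_1+o(1))/\nu+O_P(n^{-1/2})$. The pooled criterion is an average of the box criteria, so it satisfies~(\ref{unif}) with $\nu$ in place of $N$. Therefore $\delta_0=(\Ic_0^{-1}+o_P(1))\sum_k\pi_k^2M_1^k$, where $M_1^k$ is $M_1$ in box $k$. The last sum has mean $(\Ic_0b+o(1))/\nu$ and variance $O(1/n)$. Hence
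\begin{equation}\label{bias}
\delta_0=(b+o_P(1))/\nu+O_P(n^{-1/2}).
\end{equation}
Since $n/(\nu^2\sqrt m)\to\kappa$ and $m\to\infty$, we conclude that
\begin{equation}\label{limit}
\frac{\Tq-m\sigma^2(\theta)}{\sqrt m}\Longrightarrow\Nc\big(\kappa(s\sigma^2+b_3),\,2\sigma^4\big),\qquad b_3:=b_2+b^2-2bb_1.
\end{equation}

{\it Step 3: the actual sizes.} The vector $(N_k)$ is multinomial with equal probabilities. Given the data, the bootstrap sizes $(N_k^*)$ are multinomial with probabilities $N_k/n$. As $\nu\geq cn^{1/3}$, Bernstein's inequality gives the first part of~(\ref{sizes}) for both vectors, in probability.

Pearson's statistic has mean $m-1$ and variance $O(m)$ when the cell probabilities are of order $1/m$. So $n^{-1}\sum_k(N_k-\nu)^2$ and $n^{-1}\sum_k(N_k^*-N_k)^2$ both tend to one in probability. The cross term $n^{-1}\sum_k(N_k^*-N_k)(N_k-\nu)$ is conditionally centered, with variance at most $n^{-2}\sum_kN_k(N_k-\nu)^2=O_P(1/m)$. Hence $s=1$ in the original sample, and $s=2$ in the bootstrap sample.

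By~(\ref{bias}), $\hat\theta_0^b-\theta_0=o_P(\nu^{-1/2})$, so Step 2 applies conditionally to the bootstrap sample. Moreover,
$$\sqrt m\,\{\sigma^2(\hat\theta_0^b)-\sigma^2\}\to\kappa b\,(\sigma^2)'(\theta_0)$$
in probability. Center both $\Tq$ and $(\Tq)^{**}$ at $m\sigma^2$, and divide them by $\sqrt m$. By~(\ref{limit}), the two limiting laws are normal with variance $2\sigma^4$. The mean of the bootstrap limit exceeds the true one by $\kappa\{\sigma^2+b(\sigma^2)'(\theta_0)\}$. Dividing this difference by the standard deviation $\sqrt2\,\sigma^2$ gives the stated rejection probability. $\Box$

\end{document}
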